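# Coded Caching with Shared and Private Caches from a Single Lifting Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peter, Namboodiri, and Rajan studied a broadcast network in which every user reads a private cache and one shared helper cache. They obtained one general achievable rate for a placement made without knowing the user-to-helper association, and another for a placement made with that knowledge. We derive both rates, over their full parameter ranges, from one short lemma. The lemma applies the Maddah-Ali–Niesen sum to the messages of arbitrary caching schemes. Starting from plain transmission of the requested files, two parallel applications give the first rate, and two successive applications give the second. A counting argument also recovers the optimality of the first delivery scheme under its fixed placement and distinct demands. For a known association, the lemma further gives a rate formula that is never larger than the second one and is sometimes smaller.

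## I. Introduction

Coded caching lets a single transmission serve several users, each of whom cancels the unwanted terms using stored data. Maddah-Ali and Niesen [2] introduced it for users with dedicated caches, in what we call the MaN scheme. Parrinello, Ünsal, and Elia [3] treated caches shared by unequal numbers of users.

Peter, Namboodiri, and Rajan [1] considered a network with both kinds of cache. Their Theorem 1 gives an achievable rate when the association of users to helpers is unknown at placement. Their Theorem 3, on the construction they call Scheme 2, gives a rate when it is known. We take these two theorems as the main results of [1] and prove both. The same authors later recovered Scheme 2 from a construction of placement delivery arrays (PDAs) [4].

These proofs follow individual subfiles through each construction. We avoid that work by observing that *a user who holds some portion of every file can compute any message the server would form from that portion*. The user can therefore cancel the message whole, whatever scheme produced it.

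Several ingredients are known. The subset placement and the sums indexed by subsets come from [2], and zero padding is used in [5]. Wan et al. [6] applied MaN delivery to linear functions of the files. Wang et al. [7] concatenated two MaN schemes in hierarchical networks with equal groups; see also [8]. PDA products appear in [8], [9]. The closest construction is [4], which handles unequal groups by deleting columns of one common inner PDA. Our converse uses the subfiles selected in [1], [3], [10] and the successive decoding idea of [11].

### Contributions

- We prove a lifting lemma that allows a different, arbitrary inner scheme for each group (Lemma 1). Its proof contains the only verification of decodability needed in this paper.
- We deduce Theorem 1 of [1] and its converse under the fixed placement (Section III). Nonintegral parameters need no separate treatment.
- We deduce Theorem 3 of [1] by applying the lemma to its own output. Changing the inner schemes then improves the rate formula (Section IV).

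Section II gives the model and the lemma. Section V compares the proofs. Section VI proves optimality in a large-memory region and corrects the description of that region in [1].

*Notations:* We write $[m]=\{1,\dots,m\}$ and set $\binom ab=0$ for $a<b$. The symbol $\oplus$ denotes bitwise addition after the shorter strings are padded with zeros.

## II. Problem Setting

A server holds $N$ files $W_1,\dots,W_N$ of $F$ bits each and broadcasts without error to $K\le N$ users. Sizes are measured in files. Each user has a private cache of size $M_p$ and reads one of $\Lambda\le K$ helper caches of size $M_s$, where $M_s+M_p\le N$. Helper $\lambda$ has $\mathcal L_\lambda$ users, and the helpers are numbered so that $\mathcal L_1\ge\dots\ge\mathcal L_\Lambda\ge0$.

The caches are filled before the demands are known. At delivery, the association and the demands $d_1,\dots,d_K$ are known to everyone. The server sends a deterministic function of the library, from which user $k$ must recover $W_{d_k}$ with the help of its two caches.

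### Performance measure

A rate $R$ is *achievable* if a broadcast of size $R$ suffices for every demand vector. As in [1], files are treated as arbitrarily divisible. Rounding changes lengths by $o(F)$ as $F\to\infty$, and any excess cached bits can be broadcast instead. Splitting the files among several schemes achieves any convex combination of their triples $(M_s,M_p,R)$.

### The lifting lemma

Fix an integer $m\ge1$ and a real number $t$ with $0\le t\le m$. Choose a random subset of $[m]$ whose size is $\lfloor t\rfloor$ or $\lceil t\rceil$, with mean $t$, and which is uniform given its size. Let $w_T$ be the probability of choosing $T$. Then $w_T$ depends only on $|T|$, and each element is chosen with probability $t/m$. Put
$$
q_i(m,t)=\sum_{T:\,T\cap[i]=\emptyset}w_T .
$$
This is linear in $t$ between consecutive integers. For integer $t$ and $0\le \ell\le m$,
$$
q_i(m,t)=\frac{\binom{m-i}{t}}{\binom mt},
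\qquad
\sum_{i=1}^{\ell}q_i(m,t)=\frac{\binom m{t+1}-\binom{m-\ell}{t+1}}{\binom mt},
\tag{1}
$$
where the sum telescopes by Pascal's rule.

**Lemma 1.** *Let the users form $m$ groups, some possibly empty. Suppose that group $i$, on its own, can be served at rate $r_i$ using only private caches of size $\mu$, where $r_1\ge\dots\ge r_m\ge0$. Let $0\le t\le m$, and give each group a common cache of size $tN/m$. Then all the groups can be served together at rate*
$$
\sum_{i=1}^m r_i\,q_i(m,t)
$$
*with private caches of size $(1-t/m)\mu$.*

*Proof.*

*1) Placement phase:* Cut every file into pieces of sizes $w_T$, $T\subseteq[m]$. The $N$ pieces labelled $T$ form a smaller library $\mathcal W_T$. If $i\in T$, common cache $i$ stores all of $\mathcal W_T$. If $i\notin T$, group $i$ applies its own private placement to $\mathcal W_T$. The memories used are $tN/m$ and $(1-t/m)\mu$.

*2) Delivery phase:* For $i\notin T$, let $Y_{i,T}$ be the message, of size $r_iw_T$, that the scheme of group $i$ would send for the library $\mathcal W_T$. For each nonempty $S\subseteq[m]$, broadcast
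$$
X_S=\bigoplus_{j\in S}Y_{j,S\setminus\{j\}} .
$$

*Decoding:* Consider a user of group $i$ and a set $T\not\ni i$. Each term of $X_{T\cup\{i\}}$ other than $Y_{i,T}$ is a function of a library stored in common cache $i$. The user computes and cancels these terms, and runs its own decoder on $Y_{i,T}$. The pieces with $T\ni i$ are already cached.

*Performance:* A longest term of $X_S$ is $Y_{i,T}$ with $i=\min S$ and $T=S\setminus\{i\}$. Each pair $(i,T)$ with $T\cap[i]=\emptyset$ arises from exactly one $S$. The total size is therefore $\sum_i r_iq_i(m,t)$. ∎

Our starting point is the trivial scheme: with $\mu=0$, a group of $\ell$ users is served at rate $\ell$ by sending its requested files.

## III. Placement without Knowledge of the Association

**Theorem 1** ([1, Theorem 1]). *Let $M_s/N\le f\le1-M_p/N$, and put*
$$
t_s=\frac{\Lambda M_s}{fN},\qquad t_p=\frac{KM_p}{(1-f)N}.
$$
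*A placement independent of the association achieves, for every association, the rate*
$$
R=fR_s(t_s)+(1-f)R_p(t_p).
\tag{2}
$$
*Here, for integers $0\le u\le\Lambda$ and $0\le v\le K$,*
$$
R_s(u)=\frac{\sum_{n=1}^{\Lambda-u}\mathcal L_n\binom{\Lambda-n}{u}}{\binom\Lambda u},
\qquad R_p(v)=\frac{K-v}{v+1},
$$
*and both functions are linear between consecutive integers. If $f$ is $0$ or $1$, the term of weight zero is omitted.*

*Proof.* Cut every file into parts of sizes $f$ and $1-f$, and apply Lemma 1 to the trivial schemes on each part.

- On the first part, group the users by helper. Take $m=\Lambda$, $t=t_s$, and $r_\lambda=\mathcal L_\lambda$.
- On the second part, make each user a group, with its private cache acting as the common cache. Take $m=K$, $t=t_p$, and $r_k=1$.

The memories used are $ft_sN/\Lambda=M_s$ and $(1-f)t_pN/K=M_p$. The rate is
$$
f\sum_{\lambda=1}^{\Lambda}\mathcal L_\lambda\, q_\lambda(\Lambda,t_s)
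+(1-f)\sum_{k=1}^Kq_k(K,t_p),
\tag{3}
$$
which equals (2) by (1). Since $\mu=0$, the placement does not use the association. It is also symmetric in the helpers, so they can be sorted after the association is revealed. ∎

### A. Converse

**Proposition 1** ([1, Section III-A]). *Under the placement above, every delivery scheme for distinct demands has rate at least (2).*

*Proof.* The placement is symmetric in the users, so number them to make the helper index $c(k)$ of user $k$ nondecreasing. Users $1,\dots,k$ then read exactly the helpers $1,\dots,c(k)$.

Call a bit of $W_{d_k}$ *free* if it lies in no cache read by users $1,\dots,k$. The free bits of this file have total size
$$
f\,q_{c(k)}(\Lambda,t_s)+(1-f)\,q_k(K,t_p).
$$
By (3), there are $RF$ free bits in all. Set every other bit of the library to zero.

Any free bit cached for user $k$ belongs to one of $W_{d_1},\dots,W_{d_{k-1}}$. Given only the broadcast, we can therefore run the decoders of users $1,\dots,K$ in turn and recover every free bit. The $2^{RF}$ assignments of these bits require distinct broadcasts. ∎

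## IV. Placement with Knowledge of the Association

If $M_s=N$, no transmission is needed. From now on assume $M_s<N$, and put
$$
t_s=\frac{\Lambda M_s}{N},\qquad
\gamma=\frac{M_p}{N-M_s},\qquad
t_p=\mathcal L_1\gamma .
$$

### A. The rate of Scheme 2

**Theorem 2** (containing [1, Theorem 3]). *If the association is known at placement, the rate*
$$
R=\sum_{\lambda=1}^{\Lambda}q_\lambda(\Lambda,t_s)\sum_{j=1}^{\mathcal L_\lambda}q_j(\mathcal L_1,t_p)
\tag{4}
$$
*is achievable with uncoded placement. For integers $t_s$ and $t_p$, it equals*
$$
\frac{\displaystyle\sum_{n=1}^{\Lambda-t_s}\binom{\Lambda-n}{t_s}
\left[\binom{\mathcal L_1}{t_p+1}-\binom{\mathcal L_1-\mathcal L_n}{t_p+1}\right]}
{\displaystyle\binom{\Lambda}{t_s}\binom{\mathcal L_1}{t_p}} .
\tag{5}
$$
*The lower convex envelope of these points is also achievable.*

*Proof.* View the users of helper $\lambda$ as $\mathcal L_\lambda$ singleton groups followed by $\mathcal L_1-\mathcal L_\lambda$ empty groups. Lemma 1, applied to the trivial schemes with $t=t_p$, serves these users with individual caches of size $\gamma N$ at rate
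$$
r_\lambda=\sum_{j=1}^{\mathcal L_\lambda}q_j(\mathcal L_1,t_p).
$$
These rates are nonincreasing in $\lambda$. Apply Lemma 1 again, to these $\Lambda$ schemes, with $t=t_s$ and $\mu=\gamma N$. The helper memory is $M_s$, the private memory is $(1-M_s/N)\gamma N=M_p$, and the rate is (4). Only pieces of files are stored.

Formula (5) follows from (1), and the envelope follows by splitting files. ∎

### B. An inner scheme for each group size

Lemma 1 does not require the inner schemes to be related, so the empty groups can be dropped. Define $D_0=0$ and
$$
D_\ell=\sum_{j=1}^{\ell}q_j(\ell,\ell\gamma).
$$
This is the MaN rate, which Lemma 1 gives for $\ell$ users with individual caches of size $\gamma N$.

**Corollary 1.** *If the association is known at placement, the rate*
$$
R'=\sum_{\lambda=1}^{\Lambda}q_\lambda(\Lambda,t_s)\,D_{\mathcal L_\lambda}
\tag{6}
$$
*is achievable with uncoded placement, and it is at most (4).*

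*Proof.* Let $1\le\ell\le m$. Draw the random set $T$ of Section II with parameters $(m,m\gamma)$, and put $U=|T\cap[\ell]|$. Then $\mathbb EU=\ell\gamma$, and $T\cap[\ell]$ is uniform given $U$.

Let $g$ be the piecewise linear interpolation of $(\ell-u)/(u+1)$ at $u=0,\dots,\ell$. It is convex, so (1) and Jensen's inequality give
$$
D_\ell=g(\ell\gamma)\le\mathbb E\,g(U)=\sum_{j=1}^{\ell}q_j(m,m\gamma)\le D_m .
$$
Thus $D_{\mathcal L_\lambda}$ is nonincreasing in $\lambda$, and Lemma 1 with $\mu=\gamma N$ gives (6). The first inequality, with $m=\mathcal L_1$, bounds (6) by (4) term by term. ∎

**Example 1.** Take $N=15$, $K=12$, $\Lambda=5$, $M_s=9$, $M_p=3$, and $\mathcal L=(4,2,2,2,2)$. Then $t_s=3$, $\gamma=1/2$, and $t_p=2$. The only nonzero outer weights are $q_1=2/5$ and $q_2=1/10$.

In (4), both corresponding inner rates are $2/3$, so $R=1/3$. In (6), they are $D_4=2/3$ and $D_2=1/2$, so $R'=19/60<1/3$.

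## V. Comparison with Earlier Proofs

The table shows which steps are replaced.

| Result | Earlier proof | Present proof |
|---|---|---|
| Theorem 1 | Two delivery rules, one run in rounds, two transmission counts, and interpolation [1] | Lemma 1 on each part of the files |
| Proposition 1 | A side-information graph, a cited index coding bound, and a case analysis for cycles [1] | Running the decoders in order |
| Theorem 2 | A third delivery rule on doubly indexed subfiles, two kinds of interference, and a count of empty transmissions [1]; or a block array checked against the PDA conditions [4] | Lemma 1 applied to its own output |

At integer parameters, the codes in Theorems 1 and 2 are those of [1], up to the arrangement of bits. The simplification lies in their derivation. It is modest for the achievability in Theorem 1 alone, and larger for the converse and for Theorem 2.

In Theorem 2, we never need to know which subfiles of different groups are added together. That is also why Corollary 1 needs no new decoding argument. None of our proofs assumes an earlier caching or index coding theorem.

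## VI. Lower Bound and Optimality for Large Memories

**Corollary 2.** *Suppose that the association is known at placement, and that*
$$
M_s\ge N\left(1-\frac1\Lambda\right),\qquad
M_p\ge (N-M_s)\left(1-\frac1{\mathcal L_1}\right).
\tag{7}
$$
*Then the optimal rate over all placements, coded or uncoded, is $1-(M_s+M_p)/N$.*

*Proof.* Conditions (7) say that $t_s\ge\Lambda-1$ and $t_p\ge\mathcal L_1-1$. Only the term $\lambda=j=1$ of (4) can be nonzero, and it equals
$$
\left(1-\frac{M_s}N\right)(1-\gamma)=1-\frac{M_s+M_p}N .
$$
Conversely, one user recovers the whole library from its two caches and $N$ broadcasts, one for each file it might request. Hence $M_s+M_p+NR\ge N$. ∎

**Remark 1.** Within $M_s+M_p\le N$, region (7) is the triangle spanned by the three memory points used to prove [1, Lemma 3]. That lemma is stated with the second condition replaced by $M_s+M_p\ge N(1-1/(\Lambda\mathcal L_1))$, and in that form it is false.

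For example, take $N=K=4$, $\Lambda=2$, $\mathcal L=(2,2)$, $M_s=3$, and $M_p=0$. The stated rate is $1/4$. However, the two users of one helper recover all four files from that helper and two broadcasts. Hence $3+2R\ge4$, so $R\ge1/2$. This does not affect Theorems 1 and 3 of [1].

## VII. Conclusion

Both main achievability theorems of [1] follow from one operation, which adds the messages of separate caching schemes as the MaN scheme adds subfiles. The same weights $q_i$ give the converse for the first theorem under its fixed placement and distinct demands. For a known association, choosing each group's scheme separately can lower the rate formula of Scheme 2. We have not determined the optimal placement for general $(M_s,M_p)$.
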